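# NONLINEAR MONOTONE INCLUSIONS CAN BE UNBOUNDEDLY HARDER THAN LINEAR ONES WITH THE SAME NUMERICAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial and relaxed methods for monotone inclusions are often designed by studying linear operators whose numerical range lies in a convex set $K$ of the right half-plane. When $K$ is a real segment, the speed predicted in this way can be attained globally for nonlinear operators, up to a constant factor. This paper shows that no constant works for all $K$. We construct compact convex sets, with condition number $\kappa\to\infty$, for which halving the error takes at least $(\log\kappa)^c$ times more oracle calls for Lipschitz operators whose Jacobians have numerical range in $K$ than for affine operators with the same property. Here $c>0$ is a small absolute constant, the methods are arbitrary deterministic ones, the dimension is unrestricted, and the oracle is either the operator or its resolvent with a fixed parameter.

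**Key words.** maximal monotone operator, proximal point, inertia, relaxation, numerical range, oracle complexity, plurisubharmonic function

**AMS subject classifications.** 47H05, 47A12, 65K15, 90C60

## 1. Introduction.

Let $A$ be a maximal monotone operator on a Euclidean space, with resolvent $J^A_\lambda=(I+\lambda A)^{-1}$. This paper is about the speed at which one can solve

$$0\in A(x).\tag{1.1}$$

Two classical devices for accelerating the proximal point algorithm are inertia [1, 3] and relaxation. Alvarez [2] combined them in

$$\text{(RIPPA)}\qquad x^{k+1}=[(1-\rho_k)I+\rho_kJ^A_{\lambda_k}]\big(x^k+\alpha_k(x^k-x^{k-1})\big)$$

and proved weak convergence, also under the relative error criterion of [18]. That analysis does not say how much speed such devices can bring when $A$ is not a gradient.

For affine $A$ there is a well-developed theory. The error after $k$ steps is a polynomial in a matrix applied to the initial error. If the numerical range of the matrix lies in a convex set $K$, the Faber polynomials of $K$ halve the error in $O(1+1/g_K(0))$ steps, where $g_K$ is the Green function of the complement of $K$ and the constant is universal [5, 9]. For ellipses, one inertial term already gives the optimal asymptotic rate [16]. Azizian et al. [4] brought this viewpoint to nonlinear games, where it gives local rates.

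It is natural to expect that the linear theory also determines the *global* complexity of nonlinear problems. The classical cases support this expectation. If $K$ is a real segment, then $A$ is the gradient of a convex function, and Nesterov's method matches the Chebyshev iteration up to a constant factor [14, 15]. The exact complexities differ, but only by such a factor [8]. For general maximal monotone operators, the accelerated proximal method of [10] is exactly optimal, and the worst case is affine [17]. Global acceleration between these extremes is obtained in [12] from a decomposition of $A$ into a gradient and a monotone part.

Our aim is to show that the expectation is false in general. For suitable convex sets $K$, of condition number $\kappa$, there is a number of oracle calls with which every affine problem can be solved to relative accuracy $\exp(-(\log\kappa)^c)$, while no deterministic method can halve the error on all nonlinear problems. In particular, no choice of inertia, relaxation or projection steps reproduces the linear acceleration up to a universal constant. To our knowledge, no unbounded separation of this kind was known. The hard operators are Lipschitz and of large dimension, and we do not claim that they are $C^1$.

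As usual in lower bounds [6, 14], we construct an operator that reveals one new coordinate per call. We start from a linear chain and stiffen its low frequencies, which spreads the solution over more coordinates. For a linear chain, such a stiffening has to be paid for by a wider numerical range. When $\partial K$ is curved, however, the room available for the skew part of the Jacobian is described by the *minimum of two* Hermitian forms. A nonlinear field can use this room much more efficiently than a linear one.

Section 2 states the theorem and treats affine operators. Section 3 builds the nonlinear field at one scale, and section 4 superposes it over many scales. Section 5 defines the hard operator and completes the proof.

## 2. The separation theorem and the affine case.

The numerical range of a real matrix $M$ is $W(M)=\{\langle Mz,z\rangle : z\text{ complex},\ \|z\|=1\}$. Inner products are linear in the first variable. Call $K\subset\{\operatorname{Re}z>0\}$ *admissible* if it is nonempty, compact, convex and symmetric about the real axis, and put
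$$\kappa(K)=\max_K|z|\,/\min_K\operatorname{Re}z .$$
Let $\mathcal A(K)$ be the class of Lipschitz maps $A$ of a Euclidean space, of any dimension, into itself such that $W(A'(x))\subset K$ for almost every $x$. Each of them is maximal and strongly monotone, and has a unique zero $x^*$.

We consider two oracles: the *forward* oracle $y\mapsto A(y)$ and the *proximal* oracle $y\mapsto J_1^A(y)$. A *method* knows $K$ and a starting point $x^0$. Its queries and its output $\hat x$ are arbitrary deterministic functions of the previous answers. For either oracle, let $\mathcal N(K)$ be the least number of calls with which some method guarantees $\|\hat x-x^*\|\le\frac12\|x^0-x^*\|$ on $\mathcal A(K)$. Define $\mathcal N_{\rm aff}(K)$ in the same way for the affine members of $\mathcal A(K)$.

**THEOREM 2.1.** *There exist $c>0$, admissible sets $K_n$ with $\kappa_n:=\kappa(K_n)\to\infty$, and integers $k_n$ such that the following hold for each of the two oracles.*

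(i) *Some method with $k_n$ calls guarantees $\|\hat x-x^*\|\le\exp(-(\log\kappa_n)^c)\|x^0-x^*\|$ for all affine $A\in\mathcal A(K_n)$.*

(ii) *For every method with $k_n$ calls there are $A\in\mathcal A(K_n)$ and $x^0$ with $\|\hat x-x^*\|>\frac12\|x^0-x^*\|$.*

(iii) $\mathcal N(K_n)\ge(\log\kappa_n)^c\,\mathcal N_{\rm aff}(K_n)$.

Throughout, $n$ is a sufficiently large integer. The letters $c,C$ denote positive absolute constants, and $n^{O(1)}$ denotes a quantity bounded by $n^C$. In section 4 we shall fix a negative power $\varepsilon\le1/n$ of $n$ and a number $G\in[1,n]$. Put
$$L=\lfloor 1/(100\varepsilon)\rfloor,\qquad N=4^L,\qquad \omega_*=N^{-4},$$
$$p(s)=\exp\frac{3(s^\varepsilon-1)}{2\varepsilon},\qquad \theta_0(s)=\pi-\frac{3\pi}4s^\varepsilon,\qquad \mu=\frac{G\,p(1/N)}{1-1/N}.$$
The number $N$ exceeds every fixed power of $n$, and $N\le e^{0.014/\varepsilon}$. The function $p$ is increasing, $p(1)=1$ and $p(s)\ge s^{3/2}$. On $[\omega_*,\pi]$,
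$$1.4\le sp'/p\le1.6,\qquad \varepsilon\le-s\theta_0'\le3\varepsilon,\qquad \pi/5\le\theta_0\le0.295\pi.\tag{2.1}$$

For $\nu\in[N^{-2},1]$ let $\vartheta_\nu=\theta_0(\nu)+3\varepsilon\in[\pi/4,0.3\pi]$. Define $K(\mu',C_*)$ to be the set of all $\mu'+z$ such that $|z|\le C_*$ and
$$\max\{\operatorname{Im}(e^{-i\vartheta_\nu}z),\operatorname{Im}(e^{-i\vartheta_\nu}\bar z)\}\le C_*\varepsilon Gp(\nu)\quad\text{for all }\nu\in[N^{-2},1].\tag{2.2}$$
Condition (2.2) is preserved when $z$ is multiplied by a number in $[0,1]$ or increased by a nonnegative real number.

**LEMMA 2.2.** *Fix $C_*\ge1$ and let $\mu'\in[\mu/4,\mu]$. For large $n$, the set $K=K(\mu',C_*)$ is admissible and lies in $\{\operatorname{Re}z\ge\mu'/2\}$. For every $k\ge1$ there is a real polynomial $\pi_k$ of degree $k$, with $\pi_k(0)=1$, such that*
$$\|\pi_k(M)\|\le\frac2{\exp(ckG^{2/3}/N)-1}\quad\text{whenever }W(M)\subset K.$$
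*Here $c>0$ depends only on $C_*$.*

*Proof.* Adding the two inequalities (2.2) for $\nu=1/N$ gives $\operatorname{Re}z\ge-2C_*\varepsilon\mu$. This proves the first assertion.

Let $\Phi_k$ be the $k$th Faber polynomial of $K$, which is real by symmetry. For convex $K$ one has $\|\Phi_k(M)\|\le2$ when $W(M)\subset K$ [5], and $|\Phi_k(0)|\ge e^{kg_K(0)}-1$ [11]. Taking $\pi_k=\Phi_k/\Phi_k(0)$, it remains to prove $g_K(0)\ge cG^{2/3}/N$.

Let $z\in K-\mu'$ with $|z|\ge\mu'/8$. Choose $\nu$ with $p(\nu)=|z|/(C_*G)$; by (2.1), $\nu\in[N^{-2},1]$. Then (2.2) gives $|\arg z|\le\vartheta_\nu+2\varepsilon$, that is,
$$|\arg(-z)|\ge\tfrac{3\pi}4\nu^\varepsilon-5\varepsilon.\tag{2.3}$$
Put $\zeta=-z/(100C_*G)$ and $s(\zeta)=(1+\frac{2\varepsilon}3\log\zeta)^{1/\varepsilon}$, so that $s$ is the inverse of $p$. The condition $|\arg s|<\pi/2$ reads
$$|\arg\zeta|<\frac{3}{2\varepsilon}\tan\Big(\frac{\pi\varepsilon}2\Big)\Big(1+\frac{2\varepsilon}3\log|\zeta|\Big).$$
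For $z$ as above, the right side equals $\frac{3\pi}4\nu^\varepsilon-\frac\pi2\varepsilon\log100+O(\varepsilon^2)$. By (2.3), the domain
$$\mathcal D=\{z:\ \mu'/8<|z|<2C_*,\ |\arg s|<\pi/2\}$$
is therefore disjoint from $K-\mu'$.

The function $u=\operatorname{Re}s$ is harmonic in $\mathcal D$ and vanishes on its two lateral sides. We have $|s(\zeta)|=(1+O(\varepsilon))s(|\zeta|)$. Together with (2.1), this gives $u(-\mu')\ge c/N$, $u\le u(-\mu')/2$ on the inner arc, and $u\le G^{-2/3}$ on the outer arc. On the outer arc, $g_K(\mu'+z)\ge\log2$. The maximum principle yields
$$g_K(\mu'+z)\ge G^{2/3}\big(u(z)-u(-\mu')/2\big)\log2\quad\text{in }\mathcal D.$$
Take $z=-\mu'$. ∎

## 3. A causal field on a single window.

For $y=(y_0,\dots,y_{2n})\in\mathbb C^{2n+1}$ define the *fast*, *slow* and *top* forms
$$q_f(y)=\sum_{n^{4/5}\le l\le n}\frac{|y_l|^2}{l^2},\qquad q_s(y)=n(|y_0|^2+|y_1|^2),\qquad q_t(y)=\frac1{n^2}\sum_{l=n}^{2n}|y_l|^2 .$$
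The Levi form of a real function $\Psi$ is $\mathcal L_y(\xi)=\sum\partial_l\bar\partial_k\Psi(y)\xi_l\bar\xi_k$.

The next lemma is where nonlinearity gives its advantage. It uses a standard device of several complex variables, namely the addition of a plurisubharmonic function built from the equations of a variety; see [7] for background.

**LEMMA 3.1.** *There are an absolute constant $C_0$ and a function $\Psi:\mathbb C^{2n+1}\to\mathbb R$ with the following properties. It satisfies $\Psi(ty)=|t|^2\Psi(y)$, it is smooth off the origin, and its derivatives of order at most three are $n^{O(1)}$ on the unit sphere. Moreover:*

(i) $\mathcal L_y(\xi)\le\min\{q_f(\xi),C_0q_s(\xi)\}$ *for all $y\ne0$ and all $\xi$;*

(ii) *at every geometric sequence $y_l=y_0b^l$, the gradient of $\Psi$ equals that of $q_f-C_0q_t-2n^{-3}|y|^2$.*

*Proof.* For a unit vector $u\in\mathbb C^2$ let $(T_u\xi)_l=u_0\xi_l+u_1\xi_{l+1}$, a sequence with one term fewer than $\xi$. We first show that
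$$q_f(\xi)\le C_0(q_s+q_t)(\xi)+n^{O(1)}|T_u^2\xi|^2.\tag{3.1}$$
Suppose $T_u^2\xi=0$. If $u_1=0$, then $q_f(\xi)=0$. Otherwise $\xi_l=lb^{l-1}\xi_1-(l-1)b^l\xi_0$ with $b=-u_0/u_1$. Let $1\le l\le n$. If $|b|^l\le2$, then $|\xi_l|^2/l^2\le8q_s(\xi)/n$. If $|b|^l>2$, then $|b|^{l-n}\le2^{1-n/l}\le2l/n$. In this case $k\mapsto b^{-k}\xi_k$ is affine, so its value at $l$ is at most $C$ times its root mean square on $[n,2n]$. Hence $|\xi_l|^2/l^2\le Cq_t(\xi)/n$. Summation over $l$ proves (3.1) when $T_u^2\xi=0$. The general case follows because $T_u$ has a right inverse of norm at most $Cn$, obtained by solving the recurrence in its stable direction.

Next let
$$\Delta(y)=(y_0,\dots,y_{2n-1})\wedge(y_1,\dots,y_{2n}),\qquad f(y)=\Delta(y)\otimes y .$$
These holomorphic maps vanish at geometric sequences. We claim that
$$\min_u|T_u^2\xi|^2\le C|f'(y)\xi|\quad\text{if }|y|=|\xi|=1.\tag{3.2}$$
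Put $r=|f'(y)\xi|$; we may assume $r\le1$. Write $\xi=ty+\xi^\perp$ with $\xi^\perp\perp y$. The decomposition
$$f'\xi=(\Delta'\xi+t\Delta)\otimes y+\Delta\otimes\xi^\perp$$
is orthogonal, so $|\Delta||\xi^\perp|\le r$ and $|\Delta'\xi+t\Delta|\le r$. Since $\Delta'\xi=2t\Delta+\Delta'\xi^\perp$, we also have $3|t||\Delta|\le r+2|\xi^\perp|$. As $|\Delta|\le1\le|t|+|\xi^\perp|$, these inequalities give $|\Delta|^2\le2r$, and then $|\Delta'\xi|\le C\sqrt r$.

By the singular value decomposition, there is an orthonormal basis $u,v$ of $\mathbb C^2$ with $T_uy\perp T_vy$ and $|T_vy|^2\ge1/2$. Up to a constant of modulus one, $\Delta(\cdot)=T_u(\cdot)\wedge T_v(\cdot)$. It follows that $|T_uy|\le C\sqrt r$ and $|T_u\xi\wedge T_vy|\le C\sqrt r$. Thus $T_u\xi=\sigma T_vy+O(\sqrt r)$ for some $|\sigma|\le C$. Applying $T_u$ and using $T_uT_v=T_vT_u$ gives (3.2).

By (3.1) and (3.2), there is $R=n^{O(1)}$, $R\ge1$, such that
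$$q_f(\xi)\le C_0(q_s+q_t)(\xi)+n^{-3}|\xi|^2+\tfrac R{15}|f'(y)\xi|^2\qquad(|y|=1).\tag{3.3}$$
Choose $\delta>0$ with $R\delta^2=n^{-3}$, let $\tilde f(y)=(f(y),\delta^3y^{\otimes3})$, and set
$$\Psi=q_f-C_0q_t-n^{-3}|y|^2-R|\tilde f|^{2/3}.$$
On the unit sphere $\delta^6\le|\tilde f|^2\le2$, which gives the derivative bounds. There, the Levi form of $|\tilde f|^{2/3}$ is
$$\tfrac13|\tilde f|^{-4/3}\Big(|\tilde f'\xi|^2-\tfrac23|\langle\tilde f'\xi,\tilde f\rangle|^2/|\tilde f|^2\Big)\ge\tfrac1{15}|f'\xi|^2 .$$
This and (3.3) prove (i). Part (ii) holds because $|f|^2$ vanishes to second order at geometric sequences. ∎

Define a vector field $\alpha$ on $\mathbb C^{2n+1}=\mathbb R^{4n+2}$ by
$$\alpha(y)\cdot v=\operatorname{Im}\sum_l\partial_l\Psi(y)v_l .$$
It is odd, homogeneous of degree one and $n^{O(1)}$-Lipschitz. Fix a real function $\rho\in C_c^\infty(1,2)$ with $2\pi\int\rho^2=1$, and consider the curve
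$$Y_l(t)=\int\rho(\omega-l)e^{-i\omega t}\,d\omega=Y_0(t)e^{-ilt},\qquad t\in\mathbb R.$$
Its points are geometric sequences. By Plancherel's theorem, $-\int\operatorname{Im}(\bar Y_lY_l')\,dt\in[l+1,l+2]$. Hence Lemma 3.1(ii) gives
$$-\int\alpha(Y)\cdot Y'\,dt=\tfrac15\log n+O(1).\tag{3.4}$$

We discretize this curve. Let $h=n^{-m_1}$, where $m_1$ is a large absolute integer, and let $B=2h^{-2}$. Since $Y_0$ is a Schwartz function, truncation and rounding give points $Y^k\in h^{10}(\mathbb Z+i\mathbb Z)^{2n+1}$ such that
$$Y^k=0\ \text{ for }|k|\ge B/2,\qquad \sum_{k\in\mathbb Z}|Y^k-Y(kh)|\le h^7.\tag{3.5}$$
Put $v^k=Y^k-Y^{k-1}$. For a real or complex vector $m=(m_k)_{-B/2<k\le B/2}$, let
$$y(m)=\sum_km_kv^k,\qquad e(m)=\sum_{|k|<B/2}|m_{k+1}-m_k|^2 .$$
Write $\mathbf 1$ for the vector of ones.

**LEMMA 3.2.** *There are a Lipschitz field $Z:\mathbb R^B\to\mathbb R^B$ with $Z(0)=0$, and a function $\varphi$ with $\varphi(tm)=t^2\varphi(m)$ and $n^{O(1)}$-Lipschitz gradient, such that:*

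(i) *if $m_j=0$ for all $j>k$, then $(Z+\nabla\varphi)(m)_k=0$;*

(ii) $\gamma:=2\varphi(\mathbf 1)=\frac25\log n+O(1)$;

(iii) *for almost every $m$ and all $\xi,\xi'\in\mathbb C^B$,*
$$|\langle Z'(m)\xi,\xi'\rangle|\le n^{O(1)}\sqrt{e(\xi)e(\xi')},$$
$$\operatorname{Im}\langle Z'(m)\xi,\xi\rangle\le\min\{q_f,C_0q_s\}(y(\xi))+n^{C_1}|y(\bar\xi)|^2+h|y(\xi)|^2,$$
*where $C_1\ge1$ does not depend on $m_1$.*

*Proof.* We first make $\alpha$ linear near the lines $\mathbb Rv^k$. The vectors $h^{-10}v^k$ have integer coordinates and norm at most $h^{-10}$. Distinct lines of this family therefore meet at angles of at least $h^{20}$. Around each line $\mathbb Rv$, replace $\alpha(y)$ by $\alpha(y)+\chi_v(y)(\alpha'(v)y-\alpha(y))$. Here $\chi_v$ is a smooth even cutoff, homogeneous of degree zero, equal to one within the angle $h^{21}$ and to zero beyond $2h^{21}$. By Euler's identity and Taylor's formula, the resulting field $\tilde\alpha$ satisfies
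$$\|\tilde\alpha'-\alpha'\|\le n^Ch^{21},\qquad\|\tilde\alpha''(y)\|\le n^C/|y|,$$
with $C$ independent of $m_1$. Define
$$Z(m)_k=\tilde\alpha(y(m))\cdot v^k,\qquad \varphi(m)=-\sum_k\int_0^{m_k}\tilde\alpha\Big(\sum_{j<k}m_jv^j+tv^k\Big)\cdot v^k\,dt .$$
Property (i) follows by differentiating in $m_k$.

Consider a line parallel to $v^k$ at distance $r>0$ from the origin. On it, $\tilde\alpha''$ is bounded by $n^C/r$ and vanishes outside a segment of length $Ch^{-21}r$. Hence the Hessian of $(z,s)\mapsto\int_0^s\tilde\alpha(z+tv^k)\cdot v^k\,dt$ is $n^{O(1)}$ off the subspace $\{z\in\mathbb Rv^k\}$, whose codimension exceeds one. So $\nabla\varphi$ is $n^{O(1)}$-Lipschitz.

The number $-\varphi(\mathbf 1)$ is the integral of $\tilde\alpha$ along the polygon with vertices $Y^k$. Parametrize this polygon so that it reaches $Y^k$ at time $kh$. By (3.5), its velocity differs from $Y'$ by at most $Cn^3h$ in $L^1$. Thus (3.4) gives (ii) when $m_1$ is large.

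Summation by parts gives $|y(\xi)|^2\le n^{O(1)}e(\xi)$, and with it the first estimate in (iii). For the second, suppose first that $\alpha$ is used in place of $\tilde\alpha$. Write $\xi=\xi^1+i\xi^2$ with $\xi^1,\xi^2$ real. The derivatives $\partial_l\partial_k\Psi$ contribute only to the symmetric part of $Z'$. Therefore, with $\mathcal L=\mathcal L_{y(m)}$,
$$\operatorname{Im}\langle Z'\xi,\xi\rangle=\langle Z'\xi^2,\xi^1\rangle-\langle Z'\xi^1,\xi^2\rangle=2\operatorname{Im}\mathcal L(y(\xi^1),y(\xi^2))=\tfrac12\big[\mathcal L(y(\xi))-\mathcal L(y(\bar\xi))\big].$$
Now apply Lemma 3.1(i). Passing to $\tilde\alpha$ adds at most $h^{20}(|y(\xi)|^2+|y(\bar\xi)|^2)$. ∎

We separate the part of $\varphi$ that acts on constant vectors:
$$\varphi_0(m)=m_0\langle\nabla\varphi(\mathbf 1),m\rangle-\tfrac\gamma2m_0^2,\qquad D=\varphi-\varphi_0 .$$
By Euler's identity, $D$ and $\nabla D$ vanish on $\mathbb R\mathbf 1$. Consequently
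$$|D|\le n^{O(1)}e,\qquad|\nabla D|\le n^{O(1)}\sqrt e,\qquad\|D''\|\le n^{O(1)}.\tag{3.6}$$

## 4. Superposition over all scales.

We work in $\ell^2(\mathbb Z)$, with $\hat\xi(\omega)=\sum\xi_te^{-i\omega t}$. Frequency integrals are taken over $(-\pi,\pi]$ with the normalized measure. We write $\xi_{>t}$ for $\xi$ with its coordinates of index at most $t$ set to zero, and $E_k=\{\xi:\xi_{>k}=0\}$.

Let $S$ be the shift $(S\xi)_t=\xi_{t+1}$. Let $P$ and $Q$ be the real Fourier multipliers
$$P(\omega)=p(1-e^{i\omega}),\qquad Q(\omega)=\exp\frac{3((1-e^{i\omega})^\varepsilon-1)}{4\varepsilon},$$
so that $Q^2=P$. Both $Q$ and $Q^{-1}$ are bounded analytic functions of $S$. Hence $(Q^{\pm1}\xi)_{>t}$ depends only on $\xi_{>t}$. Moreover $\|Q^{-1}\|\le e^{3/(4\varepsilon)}$.

For $0<\omega<\pi$ we have $1-e^{i\omega}=2\sin(\omega/2)e^{-i(\pi-\omega)/2}$. It follows that $c\,p(|\omega|)\le|P|\le C\,p(|\omega|)$. It also follows that $-e^{-i\omega}P=|P|e^{i\theta}$, where $\theta$ is odd and
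$$0\le\theta(\omega)\le(1-\omega/\pi)\theta_0(\omega)+2\varepsilon\qquad(0<\omega<\pi).\tag{4.1}$$

For $0\le j<L$, the *blocks* of level $j$ are the sets $\{2^jk,\dots,2^j(k+1)-1\}$. Let $m^j_k(\xi)$ be $2^{-j/2}$ times the sum of $\xi$ over the $k$th block. A *window* $I=(l_I,r_I]$ of level $j$ is a union of $B$ consecutive blocks of that level, and $m_I(\xi)$ is the vector of their coefficients. We put $e_I=e\circ m_I$, $D_I=D\circ m_I$, $\varphi_{0,I}=\varphi_0\circ m_I$ and $Z_I=m_I^{\top}\circ Z\circ m_I$.

**LEMMA 4.1.** *One has $\widehat{m^j(\xi)}(\tau)=2^{-j/2}\hat\xi(2^{-j}\tau)+|\tau|^{1/2}R_j(\tau)$ with $\sum_j\int|R_j|^2\le C\|\xi\|^2$. Moreover,*
$$\sum_j\int|\tau||\widehat{m^j(\xi)}|^2\le C\|\xi\|^2,\qquad\sum_{I\subset(t,\infty)}e_I(\xi)\le CB\|\xi_{>t}\|^2,\tag{4.2}$$
$$\sum_j\|m^j(Qz)\|^2\le C\|z\|^2.\tag{4.3}$$

*Proof.* Let $b=2^j$ and $k_b(\omega)=b^{-1}\sum_{0\le r<b}e^{i\omega r}$. Then $\widehat{m^j}(\tau)=b^{-1/2}\sum k_b(\omega)\hat\xi(\omega)$, where the sum is over $\omega\in(-\pi,\pi]$ with $b\omega\equiv\tau\pmod{2\pi}$. For $b\omega=\tau$ we have $|k_b-1|\le|\tau|$. For the other terms, $|k_b|\le2|\tau|/|b\omega|$. The Cauchy–Schwarz inequality with the summable weights $|b\omega|^{-3/2}$ gives
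$$\int|R_j|^2\le C\int\min\{|b\omega|,|b\omega|^{-1/2}\}|\hat\xi|^2 .$$
Summation over $j$ proves the first assertion, and the first bound in (4.2) follows. For the second, apply the first to $\xi_{>t}$ and note that each difference $m^j_{k+1}-m^j_k$ occurs in fewer than $B$ windows. Finally, $p(|\omega|)\cdot\#\{j<L:2^j|\omega|\le\pi\}\le C$ by (2.1), which gives (4.3). ∎

Let $c_0\le1$ be a small absolute constant, to be fixed in section 5. Define the weights
$$w_j=c_0\varepsilon(1+c_0\varepsilon\gamma)^j,\qquad a(\omega)=1+\gamma\!\!\sum_{j<L,\ 2^j|\omega|\le\pi}\!\!w_j,\qquad G=(1+c_0\varepsilon\gamma)^L,$$
and write $c_I$ for the weight $w_j$ of the level of $I$. By Lemma 3.2(ii),
$$\log G=(c_0/250+o(1))\log n.\tag{4.4}$$
We have $1\le a\le G\le n$ and $c_I\le\varepsilon n$. Also $a(\omega)=G$ for $|\omega|\le2^{-L}$, and $a(\omega)\le C|\omega|^{-0.1}$. If $I$ has level $j$ and $2^j|\omega|\le\pi$, then $c_I\le c_0\varepsilon a(\omega)$. From here on the weights are denoted only by $c_I$, and $w$ denotes a point of $\ell^2(\mathbb Z)$.

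The sum of the fields $c_I(Z_I+\nabla\varphi_{0,I}+\nabla D_I)$ preserves every $E_k$, but the Hessians of the $D_I$ accumulate over the levels. We therefore switch $D_I$ off when there is enough energy to the right of $I$.

Let $\mathcal I$ be the finite set of windows that meet $[0,N]$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put $\eta=e^{-6/\varepsilon}$ and $\delta=c_2/B$, where $c_2$ is a small absolute constant. For real $w\in\ell^2(\mathbb Z)$ and $I\in\mathcal I$, define
$$T(t)=\eta+\|w_{>t}\|^2,\qquad \mathcal E_I=2\eta+\sum_{t\in I}w_t^2,$$
and, recursively from right to left,
$$\beta_I=T(r_I)-\delta\!\!\sum_{I'\in\mathcal I,\ I'\subset(r_I,\infty)}\!\!e_{I'}(w)(1-\chi_{I'}),\qquad\chi_I=\chi(\beta_I/\mathcal E_I).$$
These are smooth functions of $w$. By (4.2), $T(r_I)/2\le\beta_I\le T(r_I)$. Call $I$ *active* if $\beta_I\le2\mathcal E_I$, and *transitional* if $\mathcal E_I\le\beta_I\le2\mathcal E_I$. The sum subtracted in $\beta_I$ keeps the derivatives of the switches from accumulating.

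**LEMMA 4.2.** *For every $\mathcal J\subset\mathcal I$, the function $V_{\mathcal J}=\sum_{I\in\mathcal J}c_ID_I\chi_I$ satisfies*
$$|V_{\mathcal J}''(w)(\xi,\xi)|\le\varepsilon n^{O(1)}\Big(\|\xi\|^2+\sum_{I\in\mathcal J\ \rm active}|m_I(\xi)|^2\Big)$$
*for real $\xi$, wherever the $D_I$ are twice differentiable. The exponent does not depend on the choice of $\varepsilon$.*

*Proof.* Put $d_I=c_ID_I$ for $I\in\mathcal J$ and $d_I=0$ otherwise. Then $d_I$ satisfies (3.6) with a constant $d_*=\varepsilon n^{O(1)}$. Dots denote derivatives at $w$ in the direction $\xi$. Note that $\dot\chi_I=\ddot\chi_I=0$ unless $I$ is transitional.

Say that a transitional window has *class* $q\in\mathbb Z$ if $2^q\le T(r_I)<2^{q+1}$. For such a window, $\beta_I$ and $\mathcal E_I$ are comparable to $2^q$, and $T(l_I)\le2T(r_I)$. By (4.2),
$$\sum_{I\text{ of class }q}e_I\le CB\,2^q.\tag{4.5}$$

*First derivatives.* Let
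$$X_q^2=\sum_{t:\ 2^q\le T(t-1)<2^{q+1}}\xi_t^2+B\sum_{I:\ 2^q\le T(l_I)<2^{q+1}}e_I(\xi),\qquad X_q^*=\sum_{q'\le q+1}2^{(q'-q)/2}X_{q'} .$$
By (4.2) and Young's inequality, $\|X^*\|_{\ell^2}\le CB\|\xi\|$. Over the two index sets defining $X_q$, the sums of $w_t^2$ and of $e_I(w)$ are at most $2^{q+1}$ and $CB2^q$, respectively. So for $I$ of class $q$, the Cauchy–Schwarz inequality gives
$$|\dot T(r_I)|+|\dot{\mathcal E}_I|+\sum_{I'\subset(r_I,\infty)}|\dot e_{I'}|\le C2^{q/2}X_q^* .$$
For such $I$ put $s_I=2^{-q}(|\dot\beta_I|+|\dot{\mathcal E}_I|)$, and put $s_I=0$ for nontransitional windows. Then $|\dot\chi_I|\le Cs_I$. Let $\beta_q^*$ be the maximum of $2^{-q/2}|\dot\beta_I|$ over the class $q$, or zero if that class is empty. Differentiating the recursion and using (4.5), we get
$$\beta_q^*\le CX_q^*+C\delta B\sum_{q'\le q}2^{(q'-q)/2}(\beta_{q'}^*+X_{q'}^*).$$
For small $c_2$ this implies $\|\beta^*\|_{\ell^2}\le C\|X^*\|_{\ell^2}$. By (4.5) again,
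$$\sum_Ie_Is_I^2\le CB^3\|\xi\|^2.\tag{4.6}$$

*Second derivatives.* Write $\ddot\chi_I=\sigma_I-k_I\ddot\beta_I$, where $k_I=-\chi'(\beta_I/\mathcal E_I)/\mathcal E_I\ge0$. For $I$ of class $q$,
$$|\sigma_I|\le C\Big(s_I^2+2^{-q}\sum_{t\in I}\xi_t^2\Big),$$
and $\sigma_I=0$ for nontransitional $I$. The transitional windows containing a given $t$ belong to at most two classes. Hence (4.5) and (4.6) give
$$\sum_Ie_I|\sigma_I|\le CB^3\|\xi\|^2.\tag{4.7}$$

To eliminate $\ddot\beta_I$, define from left to right
$$\zeta_I=k_I\big(d_I-\delta e_I\Lambda(l_I)\big),\qquad\Lambda(t)=\sum_{r_I\le t}\zeta_I .$$
We claim that $|\Lambda|\le3d_*/\delta$. Let $b_I=k_Ie_I$. By (4.5), for small $c_2$ and every transitional $I$,
$$\delta\sum_{l_I<r_{I'}\le r_I}b_{I'}\le\tfrac12 .$$
Suppose the claim holds before $t$. Then $|\zeta_{I'}|\le4d_*b_{I'}$ whenever $r_{I'}<t$. Thus $\delta|\Lambda(l_I)-\Lambda(t-1)|\le2d_*$ for every transitional $I$ with $r_I=t$. With $b=\sum_{r_I=t}b_I$, it follows that
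$$|\Lambda(t)|\le(1-\delta b)|\Lambda(t-1)|+3d_*b\le3d_*/\delta .$$
This proves the claim.

Now compute $\sum\zeta_I\ddot\beta_I$ in two ways: from $k_I\ddot\beta_I=\sigma_I-\ddot\chi_I$, and from the recursion for $\beta_I$. The terms $\delta\Lambda(l_I)e_I\ddot\chi_I$ cancel, and we obtain
$$\sum_Id_I\ddot\chi_I=\sum_I\big(d_I-\delta e_I\Lambda(l_I)\big)\sigma_I-2\sum_t\Lambda(t-1)\xi_t^2+\delta\sum_I\Lambda(l_I)\big[\ddot e_I(1-\chi_I)-2\dot e_I\dot\chi_I\big].$$
By (4.2), (4.6) and (4.7), the right side is at most $d_*n^{O(1)}\|\xi\|^2$ in absolute value. The remaining terms of $\ddot V_{\mathcal J}$ are $\chi_I\ddot d_I+2\dot d_I\dot\chi_I$. They vanish unless $I\in\mathcal J$ is active, and by (3.6) they are bounded by $Cd_*(|m_I(\xi)|^2+e_Is_I^2)$. ∎

Regard $a$ as a Fourier multiplier, and define $\Gamma$ by
$$aw+\Gamma(w)=w+\sum_{\text{all }I}c_I\nabla\varphi_{0,I}(w)+\sum_{I\in\mathcal I}c_IZ_I(w)+\nabla V_{\mathcal I}(w).\tag{4.8}$$
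Clearly $\Gamma(0)=0$. Let $\mathcal X$ be the space of real sequences supported in $[-N^2,N^2]$, and put $\varrho(x)=e^{-2/\varepsilon}\sqrt{1+\|x\|^2}$.

**PROPOSITION 4.3.** *Let $\varepsilon=n^{-m_2}$, where first $m_1$ and then $m_2$ are sufficiently large absolute integers. Then:*

(i) *$aw+\Gamma(w)\in E_k$ whenever $w\in E_k$ and $0\le k\le N$.*

*Furthermore, for almost every $x\in\mathcal X$ there is $t_*\in\mathbb Z\cup\{-\infty\}$ with $\|x_{>t_*}\|\le\varrho(x)$ such that, for $w=Qx$, $z\in\mathcal X+i\mathcal X$ and $\xi=Qz$:*

(ii) $\|\Gamma'(w)\xi\|^2\le\frac\varepsilon n\|\xi\|^2+\frac1n\|z_{>t_*}\|^2$;

(iii) *for every $\nu\in[N^{-2},1]$, with $C$ independent of $c_0$,*
$$\operatorname{Im}\langle\Gamma'(w)\xi,\xi\rangle\le Cc_0\varepsilon\int_{\omega\ge\omega_*}a\Big[1+\log_+\frac\omega\nu+\Big(\frac\nu\omega\Big)^{5/4}\Big]|\hat\xi|^2+\frac1n\int_{\omega<0}|\hat\xi|^2+\frac\varepsilon n\|\xi\|^2 .$$

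*Proof.* (i) Let $w\in E_k$ and $t>k$. If $t\in I\in\mathcal I$, then $\beta_I\le\eta\le\mathcal E_I/2$, so $\chi_I=1$ near $w$. By the recursion, every $\chi_{I'}$ is then locally an even function of the coordinate $w_t$, which is zero. Hence
$$\partial_tV_{\mathcal I}(w)=\sum_{t\in I\in\mathcal I}c_I\partial_tD_I(w).$$
A window containing $t$ either lies in $(k,\infty)$ and contributes nothing to (4.8), or contains $k$ and belongs to $\mathcal I$. In the second case its contribution at $t$ is a multiple of the component of $(Z+\nabla\varphi)(m_I(w))$ at the block containing $t$. All later blocks have zero coefficients, so this component vanishes by Lemma 3.2(i).

(ii) All windows of $\mathcal I$ lie in $[-N^2,N^2]$, and the restriction of $Qx$ to this interval is an invertible linear function of $x\in\mathcal X$. So all the derivatives below exist for almost every $x$. Let
$$t_*=\inf\{t:T(t)\le16\eta(1+\|w\|^2)\}.$$
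Then $\|x_{>t_*}\|\le\|Q^{-1}\|\|w_{>t_*}\|\le\varrho(x)$.

The sum of the Hessians of the $\varphi_{0,I}$ of level $j$ acts on $m^j$ as a convolution. Its symbol is real and equals $\gamma+O(n^{O(1)}|\tau|)$. By Lemma 4.1 and the Cauchy–Schwarz inequality, the symmetric operator $1-a+\sum c_I\varphi_{0,I}''$ therefore has norm $\varepsilon n^{O(1)}$. By Lemma 3.2(iii) and (4.2), so does $\sum c_IZ_I'$.

Split $\mathcal I$ into $\mathcal J_1=\{I\subset(t_*,\infty)\}$ and its complement $\mathcal J_0$. An active window satisfies $T(r_I)\le4\mathcal E_I$, that is, $5T(r_I)\le8\eta+4T(l_I)$. If it belongs to $\mathcal J_0$, then $T(l_I)>16\eta(1+\|w\|^2)$, and hence $T(r_I)\le0.9\,T(l_I)$. Thus at most $C/\varepsilon$ such windows can be pairwise disjoint, and they involve at most $CB^2/\varepsilon$ blocks of each level. The total length of those blocks that lie inside a given dyadic interval is therefore at most $C\log(B/\varepsilon)$ times its length.

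The dyadic Carleson embedding theorem (see [13]) states that if a family of dyadic blocks has this packing property with constant $A_0$, then the sum of $|m^j_k(\xi)|^2$ over the family is at most $4A_0\|\xi\|^2$. Each block lies in $B$ windows of its level, so Lemma 4.2 gives
$$\|V_{\mathcal J_0}''\|\le\varepsilon n^{O(1)}\log(1/\varepsilon).$$

The function $V_{\mathcal J_1}$ depends only on the coordinates beyond $t_*$, where $\xi$ agrees with $Q(z_{>t_*})$. Polarize Lemma 4.2. Use (4.3) in the first argument and the trivial bound $\sum_I|m_I(\cdot)|^2\le BL\|\cdot\|^2$ in the second. This gives
$$\|V_{\mathcal J_1}''\xi\|\le\varepsilon n^{O(1)}\sqrt L\,\|z_{>t_*}\| .$$
Since $L\le1/\varepsilon$, (ii) follows for large $m_2$.

(iii) Only the $Z_I$ contribute to the skew part of $\Gamma'$. As $I$ runs over level $j$, the numbers $y_l(m_I(\xi))$ form a convolution of $m^j(\xi)$. By Poisson summation and (3.5), its symbol is
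$$(1-e^{i\tau})\big[(2\pi/h)\rho(\tau/h-l)+O(h^7)\big].$$
Put $\lambda_j=h2^{-j}$. Lemma 4.1 yields
$$\sum_{I\text{ of level }j}|y_l(m_I(\xi))|^2\le C(l+2)^2\int_{\omega/\lambda_j\in[l+1,l+2]}|\hat\xi|^2+Cn^3h\,r_j,\qquad\sum_jr_j\le\|\xi\|^2 .$$
The same estimate holds for $\bar\xi$, with $\omega$ replaced by $-\omega$.

Insert these bounds in Lemma 3.2(iii). The remainders $r_j$ and the terms $h|y(\cdot)|^2$ contribute at most $C\varepsilon n^{C_1+5}h\|\xi\|^2$. This is at most $(\varepsilon/n)\|\xi\|^2$ for large $m_1$. The remaining terms in $\bar\xi$ contribute at most $\varepsilon n^{O(1)}\int_{\omega<0}|\hat\xi|^2$, and $\varepsilon n^{O(1)}\le1/n$ for large $m_2$.

For the main term, we choose one of the two forms in the minimum according to the level.

- If $n^{4/5}\lambda_j>\nu$, use $q_f$. It gives a weight at most $Cc_0\varepsilon a(\omega)$ on $[n^{4/5}\lambda_j,(n+2)\lambda_j]$. A given $\omega$ lies in at most $C(1+\log_+(\omega/\nu))$ of these intervals.
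- If $n^{4/5}\lambda_j\le\nu$, use $C_0q_s$. It gives a weight at most $Cnc_0\varepsilon a(\omega)$ on $[\lambda_j,3\lambda_j]$, where $n\le(3\nu/\omega)^{5/4}$. A given $\omega$ lies in at most two of these intervals.

All these intervals lie above $\omega_*$, and (iii) follows. ∎

## 5. The nonlinear operator and the lower bound.

Let $x^\circ_t=(1-1/N)^{|t|}$ and $f^\circ=(\mu-GS^{-1}P)x^\circ$. The definition of $\mu$ gives $f^\circ_t=0$ for $t\ge1$. Let $\Pi$ be the orthogonal projection onto $\mathcal X$, and define $F:\mathcal X\to\mathcal X$ by
$$F(x)=\Pi\big[-S^{-1}Q\big(aQx+\Gamma(Qx)\big)+\mu x-f^\circ\big]+H(x),\qquad H(x)_t=\varrho(x)\tanh\frac{x_t}{\varrho(x)} .$$
By Proposition 4.3(i),
$$F(\mathcal X\cap E_k)\subset E_{k+1}\qquad(0\le k\le N).\tag{5.1}$$
The term $H$ is negligible in size. Its derivative absorbs the last term in Proposition 4.3(ii).

**LEMMA 5.1.** *If $c_0$ is small enough, there is an absolute $c_1>0$ such that, for almost every $x$, the matrix $M=F'(x)-\mu I$ satisfies $\|M\|\le C$ and*
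$$\operatorname{Im}\big(e^{-i\vartheta_\nu}\langle Mz,z\rangle\big)+c_1\|Mz\|^2\le C\varepsilon Gp(\nu)\|z\|^2\tag{5.2}$$
*for all complex $z$ and all $\nu\in[N^{-2},1]$.*

*Proof.* By (2.1), $a|P|\le C|\omega|$ for $|\omega|\ge\omega_*$, and $a|P|\le1$ for $|\omega|<\omega_*$. Up to a matrix of norm $CNe^{-2/\varepsilon}\le\varepsilon p(\nu)$, the matrix $H'(x)$ equals the diagonal matrix $\Sigma$ with entries $\cosh^{-2}(x_t/\varrho)$. These entries lie in $[0,1]$ and exceed $0.4$ for $t>t_*$. Together with Proposition 4.3(ii), these facts give $\|M\|\le C$.

Let $\xi=Qz$ and $\psi=\vartheta_\nu-\theta$. Then
$$e^{-i\vartheta_\nu}\langle Mz,z\rangle=\langle e^{-i\psi}(a\xi+\Gamma'\xi),\xi\rangle+e^{-i\vartheta_\nu}\langle H'z,z\rangle .$$
Since $|e^{-i\psi}-1|\le|\psi|$, the imaginary part is at most
$$\int\Big(\frac{\psi^2}{20}-a\sin\psi\Big)|\hat\xi|^2+\operatorname{Im}\langle\Gamma'\xi,\xi\rangle+5\|\Gamma'\xi\|^2-\tfrac12\langle\Sigma z,z\rangle+\varepsilon p(\nu)\|z\|^2 .$$
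Also
$$\|Mz\|^2\le C\Big(\int a^2|P||\hat\xi|^2+\|\Gamma'\xi\|^2+\langle\Sigma z,z\rangle+\varepsilon p(\nu)\|z\|^2\Big).$$
For small $c_1$, the negative term in $\Sigma$ absorbs the positive one, as well as the terms in $z_{>t_*}$ coming from Proposition 4.3(ii). Hence the left side of (5.2) is at most $\int\Xi|\hat\xi|^2+2\varepsilon p(\nu)\|z\|^2$, where
$$\Xi=\psi^2/20-a\sin\psi+Cc_1a^2|P|+\Xi_0+C\varepsilon/n$$
and $\Xi_0$ is the weight in the two integrals of Proposition 4.3(iii).

For $|\omega|\ge\omega_*$ we have $-\pi/20\le\psi\le3\pi/5$, and therefore
$$\psi^2/20-a\sin\psi\le a(2\psi_--\psi_+/5).$$
For $\omega\ge\omega_*$, (4.1) gives $\psi\ge\psi_0+\omega/5$, where $\psi_0=\theta_0(\nu)-\theta_0(\omega)+\varepsilon$. When $c_1$ is small, the gain $a\omega/25$ coming from the term $\omega/5$ absorbs $Cc_1a^2|P|$. We distinguish four ranges.

- If $\omega\ge\nu$, then $\psi_0\ge\varepsilon(1+\log(\omega/\nu))$ by (2.1). So $\Xi\le0$ if $c_0$ is a small absolute constant, which we now fix.
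- If $\omega_*\le\omega<\nu$, then $(\psi_0)_-\le3\varepsilon\log(\nu/\omega)$. So $\Xi\le C\varepsilon G(\nu/\omega)^{5/4}\le C\varepsilon Gp(\nu)/p(\omega)$.
- If $|\omega|<\omega_*$, then $\Xi\le CG$, while $p(\nu)/p(|\omega|)\ge N^2\ge1/\varepsilon$.
- If $\omega\le-\omega_*$, then $\psi\ge\pi/4$, so $\Xi\le0$ for small $c_1$.

In all cases $\Xi\le C\varepsilon Gp(\nu)/|P|$. Since $|\hat\xi|^2=|P||\hat z|^2$, (5.2) follows. ∎

As $M$ is real, (5.2) may also be applied to $\bar z$. Thus $F\in\mathcal A(K(\mu,C))$, and $F$ has a unique zero $\bar x$.

**LEMMA 5.2.** *$\|\bar x-x^\circ\|=o(\|x^\circ\|)$ as $n\to\infty$. Consequently $\|\bar x_{>N/4}\|>\frac12\|\bar x\|$.*

*Proof.* Put $\|x\|_\mu^2=\|Qx\|^2+\mu\|x\|^2$. Integrate Proposition 4.3(ii) along the segment from $0$ to $x$. At the point $sx$, the relevant tail of $x$ has norm at most $\min\{\|x\|,\varrho(x)/s\}$. For almost every $x$, and then by continuity for all $x$, we obtain
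$$\|\Gamma(Qx)\|+\|H(x)\|\le o(1)\|Qx\|+Ce^{-1/\varepsilon}(1+\|x\|).\tag{5.3}$$
Here $e^{-1/\varepsilon}=o(\mu)$.

Let $M_0=\mu-S^{-1}Pa$. The real part of its symbol is $\mu+a|P|\cos\theta$. This is at least $\frac12(\mu+|P|)$, because $\cos\theta\ge\frac12$ for $|\omega|\ge\omega_*$ and $G|P|=o(\mu)$ elsewhere.

We have $\|x^\circ\|^2\sim N$, $|\widehat{x^\circ}|\le CN(1+N|\omega|)^{-2}$ and $|P|\le Cp(1/N)(1+N|\omega|)^{1.6}$. Since $a=G$ for $|\omega|\le N^{-1/2}$, it follows that
$$\|x^\circ\|_\mu^2\le C\mu N,\qquad\|(a-G)Qx^\circ\|^2=o(\mu N).$$
Finally, $M_0x^\circ-f^\circ=-S^{-1}Q(a-G)Qx^\circ$ and $\|x^\circ-\Pi x^\circ\|\le Ce^{-N}\sqrt N$.

Take the inner product of $F(\bar x)=0$ with $u=\bar x-\Pi x^\circ$. By (5.3) and the estimates above,
$$\tfrac12\|u\|_\mu^2\le\langle M_0u,u\rangle\le o(1)\big(\sqrt{\mu N}+\|u\|_\mu\big)\|u\|_\mu .$$
Thus $\|u\|=o(\sqrt N)$. The last assertion follows from $\|x^\circ_{>N/4}\|^2/\|x^\circ\|^2\to\frac12e^{-1/2}>\frac14$. ∎

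*Proof of Theorem* 2.1. Put $k=k_n=N/4$. For a matrix $O$ with $\dim\mathcal X+N$ rows and orthonormal columns $o_t$, $|t|\le N^2$, let
$$F_O(z)=OF(O^\top z)+\mu(z-OO^\top z).$$
This map satisfies the conclusions of Lemma 5.1, and its zero is $O\bar x$.

We use the resisting oracle argument of [14], in the form given in [6]. Consider a method that starts at $x^0=0$, evaluates $F_O$ at $z^1,\dots,z^k$, and returns $z^{k+1}$. Fix the columns $o_t$ with $t\le0$ in advance. Once $z^t$ is announced, choose $o_t$ orthogonal to $z^1,\dots,z^t$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all the $z^t$. Then $O^\top z^t\in E_{t-1}$. By (5.1), the answer $F_O(z^t)$ involves only columns that have already been chosen, so the construction is consistent. By Lemma 5.2,
$$\|z^{k+1}-O\bar x\|\ge\|\bar x_{>k}\|>\tfrac12\|O\bar x\|.\tag{5.4}$$

For the proximal oracle, let $\lambda>0$ be a small absolute constant and put $A_O=F_O\circ(I-\lambda F_O)^{-1}$. This Lipschitz map has the same zero as $F_O$, and $J^{A_O}_\lambda=I-\lambda F_O$. Hence (5.4) also holds for methods that call $J_\lambda^{A_O}$.

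To locate the numerical range of $A_O'$, write $M=F_O'-\mu I$ and $u=z-\lambda F_O'z$, so that $A_O'u=F_O'z$. Then
$$\langle A_O'u,u\rangle-\tfrac\mu2\|u\|^2=\langle Mz,z\rangle+\big[\mu\|z\|^2-\lambda\|F_O'z\|^2-\tfrac\mu2\|u\|^2\big].$$
For small $\lambda$ we have $\frac12\|z\|^2\le\|u\|^2\le\frac32\|z\|^2$, and the bracket is at least $-c_1\|Mz\|^2$. By (5.2), both $F_O$ and $A_O$ belong to $\mathcal A(K)$ with $K=K(\mu/2,C_*)$, where $C_*$ is absolute and independent of $\lambda$.

Now let $A(x)=M(x-x^*)$ be any affine member of $\mathcal A(K)$. With $j$ forward calls one can compute $x^*+\pi_j(M)(x^0-x^*)$, and Lemma 2.2 applies. A proximal call gives
$$\lambda^{-1}(x-J_\lambda^A(x))=M_\lambda(x-x^*),\qquad M_\lambda=M(I+\lambda M)^{-1}.$$
Each point of $W(M_\lambda)$ has the form $s(\langle Mu,u\rangle+\lambda\|Mu\|^2)$, where $\|u\|=1$ and $s=\|u+\lambda Mu\|^{-2}$. Since $\|M\|\le2\max_K|z|$, we have $s\in[\frac12,1]$ for small $\lambda$. By the observation following (2.2), $W(M_\lambda)\subset K(\mu/4,C)$, and Lemma 2.2 applies again.

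For both oracles, therefore, $CNG^{-2/3}$ calls halve the error on affine problems, and $N/4$ calls multiply it by at most $\exp(-cG^{2/3})$.

Take $K_n=\lambda K$ and multiply all operators by $\lambda$, which turns $J_\lambda$ into $J_1$. We have $c/\mu\le\kappa_n\le C/\mu\le CN^{3/2}$. Hence $\kappa_n\to\infty$ and $\log\kappa_n\le Cn^{m_2}$. By (4.4), $G$ exceeds a fixed positive power of $\log\kappa_n$. Together with (5.4), this proves (i)–(iii) for all large $n$, with a suitable absolute $c>0$. ∎

*Remark* 1. An exact proximal step satisfies the relative error criterion of [2, 18] for every tolerance $\sigma\in[0,1)$. Theorem 2.1(ii) therefore applies to RIPPA and to its hybrid projection version with $\lambda_k\equiv1$, under any deterministic rule for $\alpha_k$ and $\rho_k$. If $\sigma>0$ and $A$ is $\ell$-Lipschitz, the pair $z=y-\lambda_kA(y)$, $v=A(z)$ satisfies the criterion whenever $\lambda_k\le\sigma/\ell$. The forward bound then covers variable parameters of this size, with two calls per iteration.

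*Remark* 2. The exponent $c$ obtained here is very small, and we do not claim that a power of $\log\kappa$ is the largest possible gap. The proof does not cover randomized methods.
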